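\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Logarithmically many collocation points are necessary and sufficient
for robust variational loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Logarithmically many collocation points for robust loss functions}
\institute{}
\maketitle

\begin{abstract}
The robust loss of a variational physics-informed neural network is the squared
dual norm of its residual. The collocation-based method CRVPINN evaluates it by
reading the residual at all $n$ points of a discrete domain and solving a system
with the Gram matrix. We determine how many points are really needed. For a
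bounded residual on any weighted graph, $\widetilde O(\eps^{-2}\log n)$ random
points give an unbiased estimate of the loss and determine its square root to
within $\eps$. For the continuous $H^{-1}$ norm, which controls the error with
respect to the solution of the PDE, $\widetilde O(\eps^{-2}\log(\rho/\eps))$
points suffice, where $\rho$ bounds the strong residual. The constants depend
neither on the dimension nor on the shape of the domain. Already on the unit
square, we prove matching lower bounds for every adaptive randomized algorithm.
In particular, no mesh-independent number of points is enough. The remaining
gap, hidden in $\widetilde O$, is a power of the logarithm of the bound.
Finally, we show that one sample controls the error of all networks in a
parametrized family, and we apply this to the diffusion and Stokes equations.
\keywords{Robust loss \and Variational Physics-Informed Neural Networks \and
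Collocation methods \and A posteriori error estimation \and Query complexity
\and Stokes equations}
\end{abstract}

\section{Introduction}

Neural networks are attractive as solvers of Partial Differential Equations
(PDEs) largely because they can be trained on small random batches of points.
Physics-Informed Neural Networks (PINNs)~\cite{pinn} do this with the strong
residual, whose size need not be comparable to the error in the energy norm.
Variational PINNs~\cite{vpinn} use the weak residual $R$. Their robust version,
RVPINN~\cite{rvpinn}, measures it in the dual norm of a test space $V$,
\begin{equation}\label{eq:loss}
  \Loss=\|R\|_{V'}^2=\mathrm{RES}^T G^{-1}\,\mathrm{RES},
\end{equation}
where $\mathrm{RES}$ lists the values of $R$ on a basis and $G$ is the Gram
matrix. For a well-posed problem with continuity constant $\mu$ and inf-sup
constant $\alpha$, a network $u_\theta$ then satisfies
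\begin{equation}\label{eq:robust}
  \mu^{-1}\sqrt{\Loss(\theta)}\le\|u-u_\theta\|\le\alpha^{-1}\sqrt{\Loss(\theta)}.
\end{equation}

The price is that \eqref{eq:loss} couples all points of the domain. The CRVPINN
method of \L{}o\'s et al.~\cite{crvpinn} replaces integration by a discrete weak
formulation on a grid. S\l{}u\.zalec, \L{}o\'s, Vilkha and
Paszy\'nski~\cite{dvf}, whose paper is our starting point, develop it into a
library and analyze it for the Stokes equations. Each evaluation of the loss
still reads the whole grid, and $u$ in \eqref{eq:robust} is the solution of the
discrete problem.

Other approaches to the dual norm include truncated eigenfunction
expansions~\cite{dfr} and adaptive test spaces under a saturation
assumption~\cite{adaptive}. Consistent PINNs~\cite{bdps} bound the error from
grid values, at rates that deteriorate with the dimension.
Marcondes~\cite{marcondes} writes an equivalent norm as an average over random
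eigenfunction series, each of which must still be integrated against the
residual. The global character of the $H^{-1}$ norm remains a reason to look for
other loss functions~\cite{cdg}.

In this paper we ask how many point values the dual norm itself requires. We
consider residuals $R(v)=(F,\nabla v)+(f,v)$ with bounded $F$ and $f$, and a
tolerance $\eps$ for $\sqrt\Loss$, relative to that bound.
\begin{itemize}
\item On every discrete domain with $n$ interior points, $CQ\log^2Q$ values
suffice, where $Q=\eps^{-2}\log(1+n)$ (Theorem~\ref{thm:discrete}).
\item On every bounded open set, in every dimension, $CQ\log^3Q$ values suffice
for the continuous dual norm. Here $Q=\eps^{-2}\log(\rho/\eps)$, and $\rho$
bounds the $L^2$ norm of the strong residual (Theorem~\ref{thm:continuous}).
\item On the square, in both settings, every algorithm needs $cQ/\log^4Q$
values, and $cQ$ if the points are drawn in advance. This persists if the
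estimate may be wrong by any fixed factor (Theorem~\ref{thm:lower}, which
specifies the range of $\eps$).
\item A sample that is larger by roughly the number of parameters works for all
$\theta$ at once (Theorem~\ref{thm:uniform}). It gives \eqref{eq:robust} for the
solution of the PDE, up to the tolerance, with no Fortin or saturation
assumption.
\end{itemize}

The closest quantitative results that we know come from graph theory. Schild,
Rao and Srivastava~\cite{srs} bounded the norm of the entrywise absolute value of
the transfer-current matrix, and Gurel-Gurevich, Nachmias and
Sachdeva~\cite{gns} obtained the optimal order $\log n$. Sampling pairs of edges
from that matrix estimates the discrete loss, for $f=0$, with $O(Q^2)$ values.
Our Lemma~\ref{lem:entropy} adapts the entropy argument of~\cite{gns} (see
also~\cite{bdky}) to Dirichlet conditions. Lemma~\ref{lem:multilevel} follows
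the idea of multilevel nested simulation~\cite{giles}. Fischer et
al.~\cite{euler} proved a nonconstant lower bound for the related combinatorial
problem of testing whether an orientation is Eulerian. We know of no earlier
lower bound for randomized evaluation of \eqref{eq:loss}.

\section{Mathematical framework}

The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm.

A \emph{discrete domain} is a finite connected graph with $n\ge1$ interior
points and a nonempty set of boundary points. Each edge $e=(e^-,e^+)$ has a
weight $\omega_e>0$ and a length $\ell_e>0$, and each interior point has a weight
$\omega_x>0$. The space $V$ consists of the functions vanishing on the boundary,
with
\[
  \nabla v(e)=\frac{v(e^+)-v(e^-)}{\ell_e},\qquad
  (u,v)_\nabla=\sum_e\omega_e\nabla u(e)\nabla v(e).
\]
A residual is given by a flux $F$ and a source $f$:
\[
  R(v)=\sum_e\omega_eF(e)\nabla v(e)+\sum_x\omega_xf(x)v(x).
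\]
Let $W=\sum_e\omega_e$, and let $T$ be the squared dual norm of
$v\mapsto\sum_x\omega_xv(x)$. We call the residual \emph{normalized} if
$|F|\le W^{-1/2}$ and $|f|\le T^{-1/2}$.

The square grid $\Omega_h=\{(ih,jh):0\le i,j\le N\}$, $h=1/N$, of~\cite{crvpinn,dvf}
is the case $\ell_e=h$, $\omega_e=\omega_x=h^2$, where we omit the corners and the
edges lying in the boundary. There $W<2$ and $T\le1$, and $\|R\|_{V'}^2$ is exactly
the CRVPINN loss for the $\|\cdot\|_{\nabla,h}$ test norm.

A \emph{continuous domain} is a bounded open set $\Omega\subset\R^d$, dilated so
that $|\Omega|=1$. Here $V=H^1_0(\Omega)$ and
\[
  (u,v)_\nabla=\int_\Omega\nabla u\cdot\nabla v,\qquad
  R(v)=\int_\Omega F\cdot\nabla v+fv,
\]
where $F$ and $f$ are Borel functions. The residual is \emph{normalized} if
$|F|\le1$ in the Euclidean norm and $|f|\le1$. In both settings
$\Loss=\|R\|_{V'}^2$. Any bounded pair $(F,f)$ is $M$ times a normalized one for
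some $M$, and the tolerance $\eps$ below then becomes $\eps M$.

A \emph{query} returns the value of $F$ or $f$ at one edge or point, or of both at
one point of $\Omega$. An \emph{estimator with tolerance $\eps$} is a randomized
algorithm whose output $\eta$ satisfies $|\eta-\sqrt\Loss|\le\eps$ with
probability at least $3/4$, for each residual in a given class. It is a
\emph{collocation estimator} if all its points are drawn before any value is
read.

Our test functions are heat kernels. In the continuous case let $\varpi$ be
Lebesgue measure on $\Omega$. In the discrete case let
$\varpi(x)=(2W)^{-1}\sum_{e\ni x}\omega_e$ at interior points, so that $\varpi$ has
mass at most one. Let $\phi_k\in V$ be an orthonormal basis of $L^2(\varpi)$ with
$(\phi_k,v)_\nabla=\lambda_k\int\phi_kv\,d\varpi$ for all $v\in V$, and put
\[
  p_{t,x}=\sum_ke^{-\lambda_kt}\phi_k(x)\phi_k,\qquad
  d\nu(t,x)=2\,dt\,d\varpi(x),\qquad t>0.
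\]
We use the following standard facts~\cite{davies}. The map $t\mapsto p_{t,x}$ is
smooth with values in $V$, and $p_{t,x}\ge0$, $\int p_{t,x}\,d\varpi\le1$. In the
continuous case,
\begin{equation}\label{eq:gauss}
  p_{t,x}(y)\le g_{t,x}(y)=(4\pi t)^{-d/2}e^{-|y-x|^2/(4t)}.
\end{equation}
Integrating $p_{1,x}(x)$ gives $e^{-\lambda_1}\le(4\pi)^{-d/2}$, so $\lambda_1\ge1$ in
that case. In both settings, normalized residuals thus satisfy $\sqrt\Loss\le2$.

\begin{lemma}\label{lem:heat}
For $0\le t_0<t_1\le\infty$,
\[
  \int_{t_0<t<t_1}R(p_{t,x})^2\,d\nu
  =\sum_k\bigl(e^{-2\lambda_kt_0}-e^{-2\lambda_kt_1}\bigr)\frac{R(\phi_k)^2}{\lambda_k}.
\]
In particular, $\int R(p_{t,x})^2\,d\nu=\Loss$.
\end{lemma}

\begin{proof}
By orthonormality, $\int R(p_{t,x})^2d\varpi(x)=\sum_ke^{-2\lambda_kt}R(\phi_k)^2$.
Integrate in $t$, and note that the functions $\lambda_k^{-1/2}\phi_k$ form an
orthonormal basis of $V$. \qed
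\end{proof}

The loss is therefore an average of squared averages. We give this structure a
name. A \emph{probe of weight $\Lambda$} consists of a random label $Z$ and a random
number $Y$ computed from one query, with $|Y|\le1$ for normalized residuals. The
joint law of $Z$, of the queried point and of any auxiliary randomness must not
depend on the residual. The \emph{value} of the probe is
\[
  \Val=\Lambda\,\E\bigl[\E[Y\mid Z]^2\bigr].
\]

\begin{lemma}\label{lem:probe}
Let $r(z)=\kappa_1(z)\E Y_{1,z}+\kappa_2(z)\E Y_{2,z}$, where each
$Y_{i,z}\in[-1,1]$ is computed from one random query. Suppose that
$\kappa_i\ge0$ and the laws of the queries do not depend on the residual. Then
$\int r^2d\nu$ is the value of a probe of any prescribed weight
$\Lambda\ge2\int(\kappa_1^2+\kappa_2^2)\,d\nu$.
\end{lemma}

\begin{proof}
Let $\kappa=\kappa_1+\kappa_2$ and $\Lambda'=\int\kappa^2d\nu\le\Lambda$. Draw $Z$ from
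$\kappa^2\nu/\Lambda'$, choose $i$ with probability $\kappa_i(Z)/\kappa(Z)$, and put
$Y=(\Lambda'/\Lambda)^{1/2}Y_{i,Z}$. Then
$\E[Y\mid Z]=(\Lambda'/\Lambda)^{1/2}r(Z)/\kappa(Z)$. \qed
\end{proof}

To put an integral or a weighted sum in the form required by this lemma, we draw
$y$ with density proportional to $|a|$ and write
\begin{equation}\label{eq:importance}
  \int F\cdot a=\|a\|_1\,\E\bigl[F(y)\cdot a(y)/|a(y)|\bigr].
\end{equation}

\begin{lemma}[Multilevel evaluation of a probe]\label{lem:multilevel}
Let a probe have weight $\Lambda$ and value $\Val$, and let
$\delta=\eps/\sqrt\Lambda\le1/2$. From at most $C\delta^{-2}\log^2(1/\delta)$
queries, drawn in advance, one can compute $\widehat\Val$ such that
\[
  \E\widehat\Val=\Val,\qquad
  \Pr\bigl(|(\widehat\Val_+)^{1/2}-\Val^{1/2}|\le\eps\bigr)\ge3/4.
\]
It is a smooth function of the sampled values of $Y$. For values in $[-1,1]$, its
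Lipschitz constant in the maximum norm is at most $C\Lambda/\delta$.
\end{lemma}

\begin{proof}
Write $m=\E[Y\mid Z]$ and $s=\E m^2$. Let $L=\lceil\log_2(1/\delta)\rceil$ and
\[
  b_j=2^{-j},\qquad a_j=\lceil8b_j^{-2}\log(1/\delta)\rceil,\qquad 0\le j\le L,
\]
so that $\delta/2<b_L\le\delta$. Given $Z$, let $A_j,A_j',A_j''$ be averages of $a_j$
copies of $Y$, with all copies conditionally independent. Fix a smooth function
$\chi\colon\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$.
Put $\chi_j=\chi(A_j/b_j)$ for $0\le j<L$, $\chi_{-1}=1$, $\chi_L=0$, and
\[
  X_j=(\chi_{j-1}-\chi_j)A_j'A_j'',\qquad0\le j\le L.
\]
One copy of $X_j$ costs at most $4a_j$ queries. Since
$\E[X_j\mid Z]=m^2\,\E[\chi_{j-1}-\chi_j\mid Z]$, the expectations telescope to
$\sum_j\E X_j=s$.

By Hoeffding's inequality, $\Pr(|A_j-m|>b_j\mid Z)\le2\delta^4$. Suppose that
neither of the averages entering $\chi_{j-1}$ and $\chi_j$ deviates in this way. If
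$|m|\ge8b_j$, both cutoffs vanish. If $|m|\le b_j$ and $j<L$, both equal one. Also
$\E[(A_j')^2\mid Z]\le\min\{1,m^2+b_j^2\}$. Hence
\begin{align*}
  \E X_j^2&\le4\delta^4+130\,b_j^2\,\E\bigl[m^2\one\{b_j<|m|<8b_j\}\bigr]\qquad(j<L),\\
  \E X_L^2&\le4\delta^4+65^2b_L^4.
\end{align*}
Average $\lceil C_0b_j^2/\delta^2\rceil$ independent copies of $X_j$, each with its
own $Z$, and let $\hat s$ be the sum of these independent averages over $j$. Each
value of $|m|$ lies in at most three of the intervals $(b_j,8b_j)$, and
$\sum_jb_j^{-2}\le6\delta^{-2}$. For a large absolute constant $C_0$ we obtain
\[
  \operatorname{Var}\hat s\le\frac{\delta^2}{C_0}
  \bigl(24\delta^2+390s+65^2\delta^2\bigr)
  \le\frac{\delta^2}{4}\max\{s,\delta^2\}.
\]
By Chebyshev's inequality, $|\hat s-s|\le\delta\max\{\sqrt s,\delta\}$ with
probability at least $3/4$. This implies $|\sqrt{\hat s_+}-\sqrt s|\le\delta$, and
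we take $\widehat\Val=\Lambda\hat s$. Each of the $L+1$ levels costs at most
$C\delta^{-2}\log(1/\delta)$ queries. Finally, $X_j$ has Lipschitz constant at most
$C/b_j$, and $\sum_jb_j^{-1}\le4/\delta$. \qed
\end{proof}

\section{Theoretical foundations of the sampled robust loss}

It remains to find probes of small weight. In each setting the weight is
controlled by a quantity that the heat flow dissipates.

\subsection{Discrete weak formulations}

\begin{theorem}\label{thm:discrete}
Consider any discrete domain with $n$ interior points. Let $0<\eps\le1/2$ and
$Q=\eps^{-2}\log(1+n)$. There is a collocation estimator with tolerance $\eps$ for
all normalized residuals that makes at most $CQ\log^2Q$ queries. It has the form
$\eta=(\widehat\Loss_+)^{1/2}$, where $\widehat\Loss$ is a smooth function of the
queried values and $\E\widehat\Loss=\Loss$.
\end{theorem}

The proof rests on the next lemma, in which
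$\|\nabla v\|_1=\sum_e\omega_e|\nabla v(e)|$.

\begin{lemma}[Entropy bound]\label{lem:entropy}
$\int\|\nabla p_{t,x}\|_1^2\,d\nu\le4W\log(1+n)$.
\end{lemma}

\begin{proof}
Fix $x$ and write $p=p_{t,x}$. Let $\varphi(a)=(1+a)\log(1+a)-a$, so that
$0\le\varphi(a)\le a\log(1+a)$ for $a\ge0$, and put $H(t)=\int\varphi(p)\,d\varpi$.
The function $\log(1+p)$ belongs to $V$. Since the logarithmic mean is at most the
arithmetic mean,
\[
  -H'(t)=(p,\log(1+p))_\nabla\ge\sum_e\omega_e\frac{|\nabla p(e)|^2}{1+\bar p_e},
  \qquad\bar p_e=\frac{p(e^+)+p(e^-)}2.
\]
Moreover, $\sum_e\omega_e(1+\bar p_e)=W(1+\int p\,d\varpi)\le2W$. The Cauchy--Schwarz
inequality gives $\|\nabla p\|_1^2\le-2WH'(t)$. At time zero, $p$ equals
$1/\varpi(x)$ at $x$ and vanishes elsewhere. Thus
\[
  \int_0^\infty\|\nabla p_{t,x}\|_1^2\,dt\le2WH(0)\le2W\log\bigl(1+1/\varpi(x)\bigr).
\]
Finally, $\sum_x\varpi(x)\log(1+1/\varpi(x))\le\log(1+n)$ by Jensen's inequality. \qed
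\end{proof}

\begin{proof}[of Theorem~\ref{thm:discrete}]
Apply \eqref{eq:importance} to both terms of $r(t,x)=R(p_{t,x})$. This gives the
form required by Lemma~\ref{lem:probe}, with
\[
  \kappa_1=W^{-1/2}\|\nabla p_{t,x}\|_1,\qquad
  \kappa_2=T^{-1/2}\sum_y\omega_yp_{t,x}(y).
\]
Lemma~\ref{lem:entropy} gives $\int\kappa_1^2d\nu\le4\log(1+n)$.
Lemma~\ref{lem:heat}, applied to $F=0$ and $f=1$, gives $\int\kappa_2^2d\nu=1$. Hence
$\Loss=\int r^2d\nu$ is the value of a probe of weight $11\log(1+n)$, and
Lemma~\ref{lem:multilevel} applies. \qed
\end{proof}

Here $Y$ is linear in the residual, with bounded coefficients, and the telescoping
argument does not use the normalization. The identity $\E\widehat\Loss=\Loss$ can
therefore be differentiated in the network parameters. It provides unbiased
mini-batch gradients of the robust loss.

\subsection{Continuous weak formulations}

A continuous domain has no smallest scale, so we assume that
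\begin{equation}\label{eq:reg}
  \sum_k\lambda_k^{s-1}R(\phi_k)^2\le\rho^2
\end{equation}
for some $0<s\le1$ and $\rho\ge1$. For $s=1$ this says
$\|f-\nabla\cdot F\|_{L^2}\le\rho$, which is a bound on the classical PINN loss.
Smaller values of $s$ admit discontinuous fluxes.

\begin{theorem}\label{thm:continuous}
Consider any continuous domain, in any dimension. Let $0<\eps\le1/2$ and
$Q=\eps^{-2}s^{-1}\log(\rho/\eps)$. There is a collocation estimator with tolerance
$\eps$ for all normalized residuals satisfying \eqref{eq:reg} that makes at most
$CQ\log^3Q$ queries.
\end{theorem}

The entropy argument would lose a factor of $d$ here. To avoid this, we factor the
heat kernel into the free Gaussian and a part that carries all the influence of
the boundary. Let $\psi_{t,x}=p_{t,x}/g_{t,x}$ in $\Omega$ and $\psi_{t,x}=0$ outside.
By \eqref{eq:gauss}, $0\le\psi_{t,x}\le1$.

\begin{lemma}[Contribution of the boundary]\label{lem:boundary}
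For every $x\in\Omega$,
\[
  \int_0^\infty\Bigl(\int_\Omega g_{t,x}|\nabla\psi_{t,x}|\Bigr)^2dt\le\frac12.
\]
\end{lemma}

\begin{proof}
We omit the subscripts. For $t>0$ the function $g$ is smooth and bounded away from
zero on $\Omega$, so $\psi$ and $\psi^2$ belong to $H^1_0(\Omega)$. Both $p$ and $g$
solve the heat equation, and $\nabla p=\psi\nabla g+g\nabla\psi$. Therefore
\begin{align*}
  \frac{d}{dt}\int_\Omega\frac{p^2}{g}
  &=\int_\Omega2\psi\,\partial_tp-\psi^2\partial_tg\\
  &=-2\int_\Omega\nabla\psi\cdot(\nabla p-\psi\nabla g)
  =-2\int_\Omega g|\nabla\psi|^2.
\end{align*}
Since $0\le\int p^2/g\le\int p\le1$, we get
$\int_0^\infty\!\int g|\nabla\psi|^2\le1/2$. The Cauchy--Schwarz inequality and
$\int g\le1$ finish the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:continuous}]
It is enough to achieve tolerance $4\eps$. Put
\[
  t_0=\tfrac12(\eps/\rho)^{2/s},\qquad t_1=\log(2/\eps),\qquad
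  \Lambda_0=\log(t_1/t_0).
\]
Then $1\le\Lambda_0\le C\eps^2Q$. In this proof $\nu$ is restricted to $t_0<t<t_1$.
We have $1-e^{-a}\le a^s$ for $a\ge0$, as well as $\lambda_1\ge1$ and $\Loss\le4$. So
Lemma~\ref{lem:heat} and \eqref{eq:reg} give
\begin{equation}\label{eq:trunc}
  0\le\Loss-\int R(p_{t,x})^2d\nu\le(2t_0)^s\rho^2+4e^{-2t_1}=2\eps^2.
\end{equation}

Let $\xi$ be a standard Gaussian vector in $\R^d$ and $y=x+\sqrt{2t}\,\xi$. From
$\nabla p=\psi\nabla g+g\nabla\psi$ we obtain
\begin{equation}\label{eq:split}
\begin{aligned}
  R(p_{t,x})&=\frac{\E U_{t,x}}{\sqrt{2t}}
  +\int_\Omega g_{t,x}F\cdot\nabla\psi_{t,x},\\
  U_{t,x}&=\psi_{t,x}(y)\bigl(\sqrt{2t}\,f(y)-\xi\cdot F(y)\bigr).
\end{aligned}
\end{equation}
For a particular $x$, the product $\xi\cdot F(y)$ may be of order $\sqrt d$. We show
that it can be clipped at a level independent of $d$, because $x$ is averaged. Let
\[
  b^2=2\log(4\Lambda_0/\eps^2),\qquad D^2=4db^2\Lambda_0/\eps^2.
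\]
Denote by $[\,\cdot\,]_b$ the projection onto $[-b,b]$, and define
\[
  U'_{t,x}=\psi_{t,x}(y)\bigl(\sqrt{2t}\,f(y)-[\xi\cdot F(y)]_b\one\{|\xi|\le D\}\bigr).
\]
As $2t_1\le b^2$, we have $|U'_{t,x}|\le2b$. For fixed $t$ and $\xi$, change variables
from $x$ to $y$. This gives
\[
  \int_\Omega\E\bigl[\one_\Omega(y)(|\xi\cdot F(y)|-b)_+^2\bigr]dx
  \le\int_\Omega\E\bigl[(|\xi\cdot F(z)|-b)_+^2\bigr]dz\le e^{-b^2/2},
\]
because for fixed $z$ the variable $\xi\cdot F(z)$ is a centered Gaussian of variance
at most one. Together with $\Pr(|\xi|>D)\le d/D^2$, this yields
\[
  \int_\Omega\E|U_{t,x}-U'_{t,x}|^2dx\le2e^{-b^2/2}+2b^2d/D^2=\eps^2/\Lambda_0.
\]
Let $r(t,x)$ be the expression for $R(p_{t,x})$ in \eqref{eq:split} with $U'$ in place
of $U$. Then
\begin{equation}\label{eq:clip}
  \int\bigl(r(t,x)-R(p_{t,x})\bigr)^2d\nu
  \le\frac{\eps^2}{\Lambda_0}\int_{t_0}^{t_1}\frac{dt}t=\eps^2.
\end{equation}

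By \eqref{eq:importance}, Lemma~\ref{lem:probe} applies to $r$ with
$\kappa_1=2b/\sqrt{2t}$ and $\kappa_2=\int_\Omega g_{t,x}|\nabla\psi_{t,x}|$. We have
$\int\kappa_1^2d\nu=4b^2\Lambda_0$, and $\int\kappa_2^2d\nu\le1$ by
Lemma~\ref{lem:boundary}. Hence $\Val=\int r^2d\nu$ is the value of a probe of weight
\[
  \Lambda=8b^2\Lambda_0+2\le C\eps^2Q\log Q.
\]
By \eqref{eq:trunc} and \eqref{eq:clip}, $|\sqrt\Val-\sqrt\Loss|\le3\eps$.
Lemma~\ref{lem:multilevel} completes the proof. \qed
\end{proof}

\begin{remark}\label{rem:cube}
The law of the points, like the factorization of $G$ in CRVPINN, does not depend on
the equation or on the network. In general it involves the heat kernel of the
domain, and we count only evaluations of the residual. On $(0,1)^d$ it is explicit.
Extend $f$ by odd reflections across the faces. Extend $F_i$ evenly in $y_i$ and
oddly in the other variables. The method of images gives
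\[
  \sqrt{2t}\,R(p_{t,x})=\E\bigl[\sqrt{2t}\,f(y)-\xi\cdot F(y)\bigr].
\]
The square of the right-hand side is invariant under reflections of $x$, so we may
draw $x$ uniformly from $[0,2)^d$. Then $y$ modulo $2$ is uniform and independent of
$\xi$, and the proof applies with $\psi=1$ and $\kappa_2=0$. Thus $\log t$ is uniform,
and the collocation points form Gaussian clusters of width $\sqrt{2t}$ around
uniform centers. No mesh or matrix is used. Each point takes $O(d)$ arithmetic
operations and random draws, and one evaluation of $(F,f)$.
\end{remark}

\section{Lower bound on the number of collocation points}

Monte Carlo evaluation of the $L^2$ norm of a bounded function has a cost
independent of the resolution. We now show that this is impossible for the dual
norm.

\begin{theorem}\label{thm:lower}
For every $K>1$ there is $c>0$ with the following property. Let
$N^{-1/10}\le\eps\le c$ and $Q=\eps^{-2}\log N$. Consider normalized residuals with
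$f=0$, either on the grid $\Omega_h$, or on $\Omega=(0,1)^2$ subject to
$\|\nabla\cdot F\|_{L^2}\le N^2$. Suppose that a randomized algorithm makes at most $q$
queries, possibly adaptively. Suppose that, with probability at least $2/3$, it
accepts when $\sqrt\Loss\le\eps$ and rejects when $\sqrt\Loss\ge K\eps$. Then
\[
  q\ge cQ/\log^4Q.
\]
If the points are drawn in advance, then $q\ge cQ$.
\end{theorem}

An estimator with tolerance $\eps$ gives such an algorithm for $K=4$. Larger $K$
covers estimators that are reliable and efficient only up to constants. The proof
requires three lemmas.

We regard an array $S=(S_{ij})_{0\le i,j<N}$ as a horizontal flux. On the grid,
$S_{ij}$ is its value on the edge from $(i,j)$ to $(i+1,j)$, and the row $j=0$ plays no
role. On the square, it equals $(S_{ij},0)$ on $[ih,ih+h)\times[jh,jh+h)$. Let
$\|S\|_*$ be the dual norm of the resulting residual. This is a Hilbert seminorm, and
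$\|S\|_*^2\le\|S\|_h^2=h^2\sum S_{ij}^2$.

\begin{lemma}\label{lem:rect}
If $P$ is a rectangle of indices with $a$ columns and $b$ rows, then
$\|\one_P\|_*^2\le C\sqrt{b/a}\,\|\one_P\|_h^2$. If $2\le a=b\le N/2$, then
$\|\one_P\|_*^2\ge C^{-1}\|\one_P\|_h^2$.
\end{lemma}

\begin{proof}
Extend the test functions by zero. Plancherel's theorem on $\mathbb Z^2$ or $\R^2$
and the Cauchy--Schwarz inequality give
\[
  \|\one_P\|_*^2\le C\|\one_P\|_h^2\;\E\frac{k_1^2}{k_1^2+k_2^2}.
\]
Here the frequency $(k_1,k_2)$, in units of $1/h$, has density proportional to
$|\widehat{\one_P}|^2$ on $[-\pi,\pi]^2$ or $\R^2$. Its coordinates are independent.
Their densities are Fej\'er kernels, bounded by $C\min\{a,1/(ak_1^2)\}$ and by
$b/(2\pi)$, respectively. The expectation over $k_2$ is therefore at most
$\min\{1,b|k_1|/2\}\le\sqrt{b|k_1|}$, and $\E\sqrt{|k_1|}\le Ca^{-1/2}$.

Now let $P$ be a square with lower left index $(i_0,j_0)$. The residual of $\one_P$
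is the difference of the integrals of $v$ over the vertical sides $i=i_0+a$ and
$i=i_0$, with Riemann sums in the discrete case. One of these sides, say $i=i_*$,
satisfies $a/2\le i_*\le N-a/2$. The pyramid
\[
  v(ih,jh)=\Bigl(1-\frac2a\max\{|i-i_*|,\,|j-j_0-a/2|\}\Bigr)_+
\]
belongs to $V$ and vanishes on the other side. It has $\|v\|_\nabla\le C$ and
$|R(v)|\ge ah/3$. \qed
\end{proof}

We next build two random fluxes that spread a small signal over all scales. Fix an
integer $B\ge2$ and an amplitude $\gamma>0$, and put
\[
  J=\Bigl\lfloor\frac{\log N}{2\log B}\Bigr\rfloor,\qquad
  m=\lfloor N/B^J\rfloor\ge\tfrac12\sqrt N,\qquad\delta=\gamma/\sqrt J.
\]
The assumption $N^{-1/10}\le c$ allows us to take $N$ large in terms of $B$. The
\emph{root} is a square of indices of side $mB^J\in[N/2,N]$. Divide it into
$B\times B$ equal children, and continue for $J$ generations. The \emph{leaves} have
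side $m$, and their rows are called \emph{segments}. Below, $P$ ranges over the
squares of generations $1,\dots,J$. We write $P\sim P'$ if $P$ and $P'$ are distinct
children of the same parent and lie in the same row.

For $\lambda\in[0,1]$, let $(\zeta_P)$ be a centered Gaussian family with unit
variances. Its covariance $\Gamma_\lambda(P,P')$ is $1-\lambda$ if $P\sim P'$, and zero
for all other distinct pairs. Thus
$\Gamma_\lambda=\lambda\,\mathrm{Id}+(1-\lambda)\Gamma_0\succeq\lambda\,\mathrm{Id}$. Define
\[
  S=\delta\sum_P\zeta_P\one_P,\qquad
  F=\tfrac12\operatorname{sign}(S+\xi_\Sigma)\quad\text{on each segment }\Sigma,
\]
where the $\xi_\Sigma$ are further independent standard Gaussians, and let $F=0$
outside the root. For $\lambda=0$ the signal $S$ consists of thin horizontal stripes,
which are almost divergence-free. For $\lambda=1$ it consists of independent squares.

In the continuous case we finally average $F$ horizontally over
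$[x-\eps^3h,x]$. This changes $F$ by at most $\eps^{3/2}$ in $L^2$ and gives
$|\nabla\cdot F|\le N\eps^{-3}\le N^2$. Each new value is determined by at most two old
ones. In both cases the residual belongs to the class of Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:separate}
There is an absolute constant $C_1$, and there are $B$ and $\eps_0$ depending only on
$K$, such that the following holds for $\gamma=C_1K\eps$ and
$N^{-1/10}\le\eps\le\eps_0$. If $\lambda=0$, then $\Pr(\sqrt\Loss\le\eps)\ge0.98$. If
$\lambda=1$, then $\Pr(\sqrt\Loss\ge K\eps)\ge0.98$.
\end{lemma}

\begin{proof}
Let $c_1=(2\pi)^{-1/2}$. Before the averaging step,
$|\E[F\mid\zeta]-c_1S|\le|S|^3$, and $\E S_{ij}^6\le15\gamma^6$. Given $\zeta$, the values
of $F$ on different segments are independent. Lemma~\ref{lem:rect} therefore gives
\[
  \E\|F-\E[F\mid\zeta]\|_*^2\le\sum_\Sigma\|\one_\Sigma\|_*^2\le Cm^{-1/2}\le C\eps^{5/2}.
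\]
Including the averaging step, we conclude that
\begin{equation}\label{eq:linearize}
  \E\bigl(\sqrt\Loss-c_1\|S\|_*\bigr)^2\le C(\gamma^6+\eps^{5/2}).
\end{equation}

Let $\lambda=1$. Each generation tiles the root, which has area at least $1/4$. By
Lemma~\ref{lem:rect},
\[
  E=\E\|S\|_*^2=\delta^2\sum_P\|\one_P\|_*^2\ge\gamma^2/C.
\]
Write $\|S\|_*^2=E\sum_ka_kG_k^2$, with independent standard Gaussians $G_k$ and
$a_k\ge0$, $\sum a_k=1$. For $u>0$,
\[
  \Pr(\|S\|_*^2\le uE)\le e\,\E e^{-\|S\|_*^2/(uE)}
  =e\prod_k(1+2a_k/u)^{-1/2}\le2\sqrt u.
\]
For a large absolute $C_1$, it follows that $c_1\|S\|_*\ge2K\eps$ with probability at
least $0.99$.

Let $\lambda=0$. Each row of children has a single coefficient, and these coefficients
are independent. Such a row has aspect ratio $B$, so Lemma~\ref{lem:rect} gives
$\E\|S\|_*^2\le C\gamma^2B^{-1/2}$. Choose $B$ so that $c_1\|S\|_*\le\eps/2$ with
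probability at least $0.99$. Finally, use \eqref{eq:linearize} to choose $\eps_0$ so
that $|\sqrt\Loss-c_1\|S\|_*|\le\eps/2$ with probability at least $0.99$. \qed
\end{proof}

To show that the two cases are hard to distinguish, we give the algorithm more
information. In a \emph{Gaussian query} it names a leaf $x$ and receives $S(x)$ plus a
fresh standard Gaussian. The difficulty is adaptivity, since the algorithm can
steer its points towards squares about which it has already learned something.

\begin{lemma}\label{lem:tv}
Let a deterministic adaptive algorithm make $q=2^k\ge2$ Gaussian queries. Let $\Delta$
be the total variation distance between the laws of the answers for $\lambda=0$ and
$\lambda=1$. Then
\[
  \Delta^2\le CB\log^4(qJ)\,(q\delta^2+q^2\delta^4).
\]
If the queries are fixed in advance, then $\Delta\le q\delta^2$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1]$. Let $y\in\R^q$ be the vector of answers and $x_t$ the $t$-th
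queried leaf. Call a sequence \emph{predictable} if its $t$-th term is a function of
$y_1,\dots,y_{t-1}$. The sequence $(x_t)$ is predictable. Let $e_P\in\{0,1\}^q$
indicate the times at which $x_t\subset P$, let $n_P=|e_P|^2$, and put
\[
  M=\mathrm{Id}+\delta^2\sum_{P,P'}\Gamma_\lambda(P,P')\,e_Pe_{P'}^T.
\]
This matrix is a function of $y$. For a fixed $y$ all the leaves are fixed.
Integrating out $\zeta$ therefore shows that the answers have the density
\[
  D_\lambda(y)=(2\pi)^{-q/2}(\det M)^{-1/2}\exp(-y^TM^{-1}y/2).
\]
Let $M=LL^T$ be the Cholesky factorization, and set $w=L^{-1}y$ and $g_P=L^{-1}e_P$.
The first $t$ rows of $L^{-1}$ depend only on $x_1,\dots,x_t$. Hence $g_P$ is
predictable, and it vanishes before the first visit to $P$. Dividing the densities of
the first $t$ and the first $t-1$ answers shows that $w_t$ is standard Gaussian given
the past.

We have $M\succeq\mathrm{Id}$ and $M\succeq\lambda\delta^2\sum_Pe_Pe_P^T$. For all
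coefficients $c_P$, this gives
\begin{equation}\label{eq:two}
  \Bigl|\sum_Pc_Pg_P\Bigr|^2\le\Bigl|\sum_Pc_Pe_P\Bigr|^2,\qquad
  \Bigl|\sum_Pc_Pg_P\Bigr|^2\le\frac1{\lambda\delta^2}\sum_Pc_P^2.
\end{equation}
Sums over $P\sim P'$ will run over ordered pairs. Differentiating at fixed $y$,
\[
  \partial_\lambda\log D_\lambda=\tfrac12(w^THw-\operatorname{tr}H),\qquad
  H=L^{-1}(\partial_\lambda M)L^{-T}=-\delta^2\sum_{P\sim P'}g_Pg_{P'}^T.
\]
For given $s,t$, at most one pair $P\sim P'$ has $x_s\subset P$ and $x_t\subset P'$.
Consequently, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,
\begin{equation}\label{eq:pairs}
  \sum_{P\sim P'}n_Pn_{P'}\le q^2,\qquad
  \|H\|_{\mathrm F}\le\|\partial_\lambda M\|_{\mathrm F}\le q\delta^2.
\end{equation}
Let $z_t=\sum_{s<t}H_{ts}w_s$. The sequences $H_{tt}$ and $z_t$ are predictable, and
$\partial_\lambda\log D_\lambda$ is the sum of the martingale differences
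$\frac12H_{tt}(w_t^2-1)+z_tw_t$. So the Fisher information is
\begin{equation}\label{eq:fisher}
  \mathcal I(\lambda)=\E(\partial_\lambda\log D_\lambda)^2
  =\tfrac12\E\sum_tH_{tt}^2+\E|z|^2.
\end{equation}
Also,
\begin{equation}\label{eq:tv}
  \Delta=\tfrac12\int|D_1-D_0|\,dy\le\tfrac12\int_0^1\sqrt{\mathcal I(\lambda)}\,d\lambda.
\end{equation}
If the queries are fixed, $H$ is deterministic and
$\mathcal I(\lambda)=\frac12\|H\|_{\mathrm F}^2$. This proves the second assertion.

For the general case, let $I\subset\{1,\dots,q\}$ range over dyadic intervals, and
define
\[
  a_P(I)=\sum_{s\in I}g_P(s)w_s,\quad v_P(I)=\sum_{s\in I}g_P(s)^2,\quad
  X=\max_{P,I}\frac{a_P(I)^2}{v_P(I)+1/q}.
\]

\begin{claim}
$\E X\le2\log(4q^3J)$.
\end{claim}

\noindent
Only visited squares matter, and we label them by the time of their first visit. For
$t\le q$ and $j\le J$, let $P$ be the square of generation $j$ that contains $x_t$. Set
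$g=g_P$ if $t$ is the first visit to $P$, and $g=0$ otherwise. The sequence $g$ vanishes
before time $t$, so it is predictable. For fixed $I$, its sums $a$ and $v$ thus satisfy
$\E e^{ua-u^2v/2}=1$ for all real $u$. As in the method of mixtures~\cite{mixtures}, we
average over a centered Gaussian $u$ of variance $q$ and obtain
\[
  \E\Bigl[(1+qv)^{-1/2}\exp\frac{a^2}{2(v+1/q)}\Bigr]=1.
\]
By \eqref{eq:two}, $v\le q$, so the exponential has expectation at most $2q$. There are
$qJ$ labels and fewer than $2q$ intervals. Hence $\E e^{X/2}\le4q^3J$, and Jensen's
inequality proves the claim.

\begin{claim}
$|z|^2\le4BXk^3\,(q\delta^2/\lambda+q^2\delta^4)$ for every $y$.
\end{claim}

\noindent
For each pair $s<t$, exactly one dyadic interval contains $s$ in its left half $I$ and
$t$ in its right half $I^+$. Grouping the pairs by $|I|=2^r$, we get
$z=\sum_{r=0}^{k-1}z^{(r)}$. The vector $z^{(r)}$ vanishes on the left halves, and on
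$I^+$ it agrees with
\[
  -\delta^2\sum_Pc_P(I)g_P,\qquad c_P(I)=\sum_{P':\,P'\sim P}a_{P'}(I).
\]
Fix $r$, and let the sums over $I$ run over the left halves of length $2^r$. For a
visited square, $\sum_Ia_P(I)^2\le X(|g_P|^2+1)\le2Xn_P$. For any other square this sum
vanishes. It follows that
\begin{equation}\label{eq:coeff}
  \sum_Ic_P(I)^2\le2BX\sum_{P':\,P'\sim P}n_{P'}.
\end{equation}

Call $P$ \emph{light} if it receives at most half of the queries received by its
parent, and \emph{heavy} otherwise. Each $x_t$ lies in at most $k$ light squares, so
$\sum_{P\text{ light}}n_P\le qk$. Each parent has at most one heavy child. The second
bound in \eqref{eq:two}, with \eqref{eq:coeff}, now gives
\[
  \sum_I\Bigl|\sum_{P\text{ heavy}}c_P(I)g_P\Bigr|^2
  \le\frac{2BX}{\lambda\delta^2}\sum_{P'\text{ light}}n_{P'}
  \le\frac{2BXqk}{\lambda\delta^2}.
\]
For the light squares we use the first bound in \eqref{eq:two} and the Cauchy--Schwarz
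inequality in each coordinate. With \eqref{eq:coeff} and \eqref{eq:pairs},
\[
  \sum_I\Bigl|\sum_{P\text{ light}}c_P(I)g_P\Bigr|^2
  \le k\sum_{P\text{ light}}n_P\sum_Ic_P(I)^2\le2BXkq^2.
\]
Therefore $|z^{(r)}|^2\le4BXk(q\delta^2/\lambda+q^2\delta^4)$. The triangle inequality
over $r$ proves the claim.

\medskip
The two claims, \eqref{eq:pairs} and \eqref{eq:fisher} give
$\mathcal I(\lambda)\le CB\lambda^{-1}\log^4(qJ)(q\delta^2+q^2\delta^4)$. Since
$\lambda^{-1/2}$ is integrable, \eqref{eq:tv} completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We may assume $q\le Q$. Choose the parameters as in Lemma~\ref{lem:separate}. The
acceptance probabilities for $\lambda=0$ and $\lambda=1$ differ by at least
$2\cdot0.98\cdot\frac23-1>0.3$. By averaging, this remains true for some fixed value of
the algorithm's randomness.

The value of $F$ on a segment can be simulated by one Gaussian query, whose answer is
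stored for repeated use. Each original query involves at most two segments. After
padding, we have a deterministic algorithm with $q'\le4q$ Gaussian queries, where
$q'\ge2$ is a power of two, and $\Delta>0.3$. Now $\delta^{-2}=J/\gamma^2$ is comparable to
$Q$, with constants depending only on $K$, and $\log(q'J)\le C\log Q$. Both bounds follow
from Lemma~\ref{lem:tv}. \qed
\end{proof}

\begin{remark}
Randomness is essential for the upper bounds. Suppose that a deterministic algorithm
reads at most half of the horizontal edges of $\Omega_h$ when $F=0$. It gives the same
answer if the unread horizontal edges carry the values $\pm1/2$. Testing with a Kronecker
delta shows that $\|\one_e\|_*^2\ge h^2/4$ for each such edge. Independent random signs
then give $\E\Loss\ge1/64$. A deterministic estimator with tolerance below $1/16$
therefore needs of order $N^2$ queries.
\end{remark}

\section{Robust control of the error during training}

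A trained network depends on the collocation points. To use one sample throughout the
training, we need an estimate that is uniform in the parameters.

Let $\Theta\subset[0,1]^{n_\theta}$, and let all residuals $(F_\theta,f_\theta)$,
$\theta\in\Theta$, satisfy the hypotheses of Theorem~\ref{thm:discrete} or
Theorem~\ref{thm:continuous}. Assume that for some $A\ge1$ and all $\theta\ne\theta'$ the
pair
\[
  \frac{(F_\theta-F_{\theta'},\,f_\theta-f_{\theta'})}{A\,|\theta-\theta'|_\infty}
\]
is normalized. In the discrete case put $d=1$.

\begin{theorem}\label{thm:uniform}
Let $0<\delta_0<1$, and let $k\ge C\bigl(n_\theta\log(dAQ)+\log(1/\delta_0)\bigr)$ be odd.
Let $\eta(\theta)$ be the median of $k$ independent copies of the corresponding
estimator, with the same samples for all $\theta$. With probability at least $1-\delta_0$,
\[
  |\eta(\theta)-\sqrt{\Loss(\theta)}|\le3\eps\qquad\text{for all }\theta\in\Theta.
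\]
If \eqref{eq:robust} holds, then on this event every $\theta\in\Theta$ and every minimizer
$\hat\theta$ of $\eta$ satisfy
\begin{gather*}
  \frac{\eta(\theta)-3\eps}\mu\le\|u-u_\theta\|\le\frac{\eta(\theta)+3\eps}\alpha,\\
  \|u-u_{\hat\theta}\|\le\frac\mu\alpha\inf_{\theta\in\Theta}\|u-u_\theta\|+\frac{6\eps}\alpha.
\end{gather*}
\end{theorem}

\begin{proof}
In both probes, $Y$ is Lipschitz in $\theta$ with constant at most $CA\sqrt{dQ}$. In the
continuous case this follows from the restriction $|\xi|\le D$. Both probes have
$\Lambda/\eps^2\le CQ^2$. By Lemma~\ref{lem:multilevel}, $\widehat\Val$ is then Lipschitz
with constant at most $C\eps^2A\sqrt d\,Q^4$. The function $\sqrt{\Loss(\theta)}$ is
$2A$-Lipschitz. Hence both $\eta$ and $\sqrt\Loss$ vary by at most $\eps$ on the part of
$\Theta$ in any cube of side $(CA\sqrt d\,Q^4)^{-1}$.

Cover $[0,1]^{n_\theta}$ by a grid of such cubes, and choose a point of $\Theta$ in each
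cube that meets it. At each chosen point, the median has error above $\eps$ with
probability at most $e^{-k/8}$, by Hoeffding's inequality. A union bound proves the first
assertion. The others follow from \eqref{eq:robust}. \qed
\end{proof}

Only the logarithms of $\rho$ and $A$ enter, so crude bounds on them are enough. Consider
a $\tanh$ network of depth $L$ whose widths and weights are bounded by $b\ge2$. The chain
rule bounds its derivatives of order at most two by $b^{O(L)}$. For fixed smooth data,
$\log\rho$ and $\log A$ are then $O(L\log b)$.

\subsection{Application to the diffusion problem}

Let $-\nabla\cdot(a\nabla u)=f_0$ with $0<\alpha\le a\le\mu$, and let $u_\theta$ satisfy the
Dirichlet condition exactly. Then \eqref{eq:robust} holds in the norm $\|\cdot\|_\nabla$,
with $F_\theta=a\nabla u_\theta$ and $f_\theta=-f_0$. For the Laplace problem, $\eta(\theta)$
equals the true error up to the tolerance. If the network also provides a flux
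$\bm\sigma_\theta$, the same residual is represented by
\[
  F_\theta=a\nabla u_\theta-\bm\sigma_\theta,\qquad
  f_\theta=-\nabla\cdot\bm\sigma_\theta-f_0.
\]
The tolerance is then relative to the pointwise residuals of the first-order system,
which vanish at the solution.

Theorem~\ref{thm:lower} also limits the estimation of the error itself. Take $f_0=0$ and
$a=1+F_1\in[\frac12,\frac32]$, where $F_1$ is the horizontal component of the random flux
in its proof. On the grid, let $a=1$ on vertical edges. Let the boundary data and the
approximation both be the function $x_1$. The residual is then exactly the one
constructed there, and \eqref{eq:robust} holds with $\alpha=\frac12$ and $\mu=\frac32$. So
the lower bound applies to every reliable and efficient error estimator that accesses the
coefficient through point values, whether or not it is based on the residual.

\subsection{Application to the Stokes problem}

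Let $\Omega$ be a connected Lipschitz domain. We use the first-order system considered
in~\cite{dvf},
\[
  -\nabla\cdot\bm\sigma+\nabla p=\bm f,\qquad\nabla\cdot\bm u=0,\qquad\bm\sigma=\nabla\bm u,
\]
with $\bm u\in H^1(\Omega)^d$ and $\bm u_\theta-\bm u\in H^1_0(\Omega)^d$. With $L^2$ norms and
products, define
\begin{align*}
  \bm R_\theta(\bm v)&=(\bm\sigma_\theta-p_\theta\,\mathrm{Id},\nabla\bm v)-(\bm f,\bm v),\\
  \Loss_S(\theta)&=\|\bm R_\theta\|_{(V^d)'}^2+\|\nabla\cdot\bm u_\theta\|^2
  +\|\bm\sigma_\theta-\nabla\bm u_\theta\|^2.
\end{align*}
This differs from the adjoint graph norm loss of~\cite{dvf}, and it also controls the
velocity gradient. Let $\bm e_u,\bm e_\sigma,e_p$ be the errors, with the mean of $e_p$
removed, and put $\mathcal E(\theta)^2=\|\nabla\bm e_u\|^2+\|\bm e_\sigma\|^2+\|e_p\|^2$. Recall
from~\cite{girault} that there is $\beta\in(0,1]$ such that
$\sup_{\bm v\in V^d}(q,\nabla\cdot\bm v)/\|\nabla\bm v\|\ge\beta\|q\|$ for all $q\in L^2(\Omega)$
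with zero mean.

\begin{corollary}
Let each of the $d$ components of $\bm R_\theta$ satisfy the hypotheses of
Theorem~\ref{thm:uniform}. Let $\nabla\cdot\bm u_\theta$ and the entries of
$\bm\sigma_\theta-\nabla\bm u_\theta$ be bounded by one and $A$-Lipschitz in $\theta$ at each
point. From one sample of at most $Cd^2kQ\log^3Q$ points one can compute $\eta_S(\theta)$
such that, with probability at least $1-(d+1)^2\delta_0$,
\[
  C^{-1}\bigl(\eta_S(\theta)-6d\eps\bigr)\le\mathcal E(\theta)
  \le C\beta^{-2}\bigl(\eta_S(\theta)+6d\eps\bigr)\qquad\text{for all }\theta\in\Theta.
\]
\end{corollary}

\begin{proof}
The squared $L^2$ norm of a function $w$ with $|w|\le1$ is the value of a probe of weight
one, with $Z$ uniform and $Y=w(Z)$. The proof of Theorem~\ref{thm:uniform} thus applies to
each of the $d^2+d+1$ scalar terms of $\Loss_S$. Let $\eta_S$ be the Euclidean norm of the
resulting estimates, and let $r=\sqrt{\Loss_S}$. With the stated probability,
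$|\eta_S-r|\le6d\eps$ on $\Theta$.

Since $\|\nabla\cdot\bm v\|\le\|\nabla\bm v\|$ on $V^d$, we have $r\le C\mathcal E$. Conversely,
\[
  |(\nabla\bm e_u,\nabla\bm v)-(e_p,\nabla\cdot\bm v)|\le2r\|\nabla\bm v\|
  \qquad\text{for all }\bm v\in V^d.
\]
This gives $\beta\|e_p\|\le2r+\|\nabla\bm e_u\|$. Taking $\bm v=\bm e_u$ gives
$\|\nabla\bm e_u\|^2\le2r\|\nabla\bm e_u\|+r\|e_p\|$. Together they imply
$\|\nabla\bm e_u\|\le4r/\beta$, and hence $\mathcal E\le C\beta^{-2}r$. \qed
\end{proof}

\section{Conclusions}

The number of point values needed to evaluate the robust loss is $\eps^{-2}$ times the
logarithm of the resolution, up to logarithms of this quantity. The upper bounds hold on
all graphs and on all bounded open sets, with constants independent of the dimension. The
lower bound holds on the unit square for all adaptive randomized algorithms. The points
are placed in clusters at random scales, and one sample can control the true error
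throughout the training.

The tolerance is additive, and the saving over a full grid appears when $\eps$ is well
above $n^{-1/2}$. We have not optimized the constants or tested the method numerically.
The exact power of $\log Q$ remains open. So does fast generation of the points on general
domains, which Remark~\ref{rem:cube} settles for cubes.

\begin{thebibliography}{99}

\bibitem{bdky}
Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A.: Disorder, entropy and harmonic
functions. Ann. Probab. \textbf{43}, 2332--2373 (2015)

\bibitem{bdps}
Bonito, A., DeVore, R., Petrova, G., Siegel, J.W.: Convergence and error control of
consistent PINNs for elliptic PDEs. arXiv:2406.09217 (2024)

\bibitem{cdg}
Cort\'es Castillo, P., Dahmen, W., Gopalakrishnan, J.: Variationally correct loss
functions for nonlinear parametric problems and their neural approximations.
arXiv:2610.19296 (2026)

\bibitem{davies}
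Davies, E.B.: Heat Kernels and Spectral Theory. Cambridge University Press (1989)

\bibitem{euler}
Fischer, E., Lachish, O., Matsliah, A., Newman, I., Yahalom, O.: On the query complexity
of testing orientations for being Eulerian. ACM Trans. Algorithms \textbf{8}(2) (2012)

\bibitem{giles}
Giles, M.B., Haji-Ali, A.L.: Multilevel nested simulation for efficient risk estimation.
SIAM/ASA J. Uncertain. Quantif. \textbf{7}, 497--525 (2019)

\bibitem{girault}
Girault, V., Raviart, P.A.: Finite Element Methods for Navier--Stokes Equations.
Springer (1986)

\bibitem{gns}
Gurel-Gurevich, O., Nachmias, A., Sachdeva, S.: A tight bound on localization of
electrical flows. Preprint (2026)

\bibitem{vpinn}
Kharazmi, E., Zhang, Z., Karniadakis, G.E.: Variational physics-informed neural networks
for solving partial differential equations. arXiv:1912.00873 (2019)

\bibitem{crvpinn}
\L{}o\'s, M., S\l{}u\.zalec, T., Maczuga, P., Vilkha, A., Uriarte, C., Paszy\'nski, M.:
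Collocation-based Robust Variational Physics-Informed Neural Networks (CRVPINN).
arXiv:2401.02300 (2024)

\bibitem{marcondes}
Marcondes, D.: Random test functions, $H^{-1}$ norm equivalence, and stochastic
variational physics-informed neural networks. arXiv:2605.03542 (2026)

\bibitem{mixtures}
de la Pe\~na, V.H., Klass, M.J., Lai, T.L.: Self-normalized processes: exponential
inequalities, moment bounds and iterated logarithm laws. Ann. Probab. \textbf{32},
1902--1933 (2004)

\bibitem{pinn}
Raissi, M., Perdikaris, P., Karniadakis, G.E.: Physics-informed neural networks: a deep
learning framework for solving forward and inverse problems involving nonlinear partial
differential equations. J. Comput. Phys. \textbf{378}, 686--707 (2019)

\bibitem{rvpinn}
Rojas, S., Maczuga, P., Mu\~noz-Matute, J., Pardo, D., Paszy\'nski, M.: Robust
variational physics-informed neural networks. Comput. Methods Appl. Mech. Eng.
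\textbf{425}, 116904 (2024)

\bibitem{srs}
Schild, A., Rao, S., Srivastava, N.: Localization of electrical flows. In: Proceedings of
the ACM-SIAM Symposium on Discrete Algorithms (2018)

\bibitem{dvf}
S\l{}u\.zalec, T., \L{}o\'s, M., Vilkha, A., Paszy\'nski, M.: Python library supporting
Discrete Variational Formulations and training solutions with Collocation-based Robust
Variational Physics Informed Neural Networks (DVF-CRVPINN). arXiv:2604.15398 (2026)

\bibitem{dfr}
Taylor, J.M., Pardo, D., Muga, I.: A Deep Fourier Residual method for solving PDEs using
neural networks. Comput. Methods Appl. Mech. Eng. \textbf{405}, 115850 (2023)

\bibitem{adaptive}
Udomworarat, T., Brevis, I., van der Zee, K.G., Rojas, S.: Neural network approximation
in discrete dual norms with adaptive test spaces. arXiv:2606.20972 (2026)

\end{thebibliography}
\end{document}
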